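\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\xh}{\hat{x}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\sgl}[1]{\Vert #1 \Vert_{{\rm SGL},\mu}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\halmos}{\hfill $\Box$}

\begin{document}

\title{A Short Proof of Robust Sparse Recovery \\
for the SGL and CLOT Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Ahsen,
Challapalli and Vidyasagar that the Sparse Group LASSO (SGL) and its special
case CLOT achieve robust sparse recovery under the restricted isometry
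condition $\delta_{tk} < \sqrt{(t-1)/t}$.
The hard step, which the original paper quotes from elsewhere, is to pass from
this condition to the robust null space property.
The usual argument represents the points of a polytope as convex combinations
of sparse vectors.
Here we minimize one LASSO-like function under a cap on the size of the support.
Completing a square shows that the cap is not reached, and the optimality
conditions then give the null space property directly.

The shorter argument also proves more.
Its error constants are smaller, and it allows a wider range of the mixing
parameter, independent of the number of groups.
\end{abstract}

\section{Introduction}\label{sec:intro}

The main theorem of Ahsen, Challapalli and Vidyasagar \cite{ACV17} says that
the guarantees of $\ell_1$-norm minimization persist when a group norm is mixed
into the objective.
In this section we fix the notation, state that theorem, and compare the
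existing proof with ours.

\subsection{Compressed Sensing}\label{ssec:cs}

An unknown vector $x \in \R^n$ is observed through $y = Ax + \eta$, where
$A \in \R^{m \times n}$ and $\nm{\eta}_2 \leq \epsilon$.
For $S \subseteq [n] := \{1,\ldots,n\}$, the vector $z_S$ agrees with $z$ on
$S$ and vanishes elsewhere, and $A_S$ consists of the columns of $A$ indexed by
$S$.
The set of indices with $z_i \neq 0$ is written $\supp(z)$.
We fix $k \in [n]$ and put
\[
\sigma_k := \sigma_k(x,\nm{\cdot}_1) = \min_{|S| \leq k} \nm{x_{S^c}}_1 .
\]
\textbf{Robust sparse recovery} means that the error in estimating $x$ is
bounded by a fixed linear combination of $\sigma_k$ and $\epsilon$.

\begin{definition}\label{def:RIP}
The matrix $A$ has the \textbf{restricted isometry property (RIP)} of order $q$
with constant $\delta \geq 0$ if
\[
(1-\delta) \nm{z}_2^2 \leq \nm{Az}_2^2 \leq (1+\delta) \nm{z}_2^2
\quad \mbox{whenever } |\supp(z)| \leq \lceil q \rceil .
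\]
\end{definition}

Rounding the order upward is the convention of \cite{CZ14,RV16}, and is also
the practice in \cite{ACV17}.
Cai and Zhang \cite{CZ14} proved that $\ell_1$-norm minimization achieves robust
sparse recovery under the RIP of order $tk$ with $\delta < \sqrt{(t-1)/t}$, and
that this threshold is sharp for $t \geq 4/3$.

\subsection{The SGL and CLOT Formulations}\label{ssec:sgl}

Let $G_1,\ldots,G_g$ be a partition of $[n]$, and let $\mu \in [0,1]$.
The SGL norm \cite{SFHT13} is
\[
\sgl{z} := (1-\mu) \nm{z}_1 + \mu \sum_{j=1}^g \nm{z_{G_j}}_2 ,
\]
and the CLOT (Combined L-One and Two) norm of \cite{ACV17} is the case $g = 1$.
The estimate of $x$ is any
\begin{equation}\label{eq:dec}
\xh \in \argmin_z \sgl{z} \quad \mbox{s.t.} \quad \nm{Az-y}_2 \leq \epsilon .
\end{equation}
Given $t > 1$ and $0 \leq \delta < \sqrt{(t-1)/t}$, the bounds of \cite{ACV17}
are expressed through
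\begin{equation}\label{eq:nu}
\nu := \sqrt{t(t-1)} - (t-1), \qquad
a := [ \nu(1-\nu) - \delta (0.5 - \nu + \nu^2) ]^{1/2} ,
\end{equation}
\begin{equation}\label{eq:rhotau}
\rho := \frac{1}{a} \left[ \frac{\delta \nu^2}{2(t-1)} \right]^{1/2} , \qquad
\tau := \frac{\nu(1-\nu) \sqrt{k(1+\delta)}}{a^2} .
\end{equation}

\begin{theorem}\label{thm:ACV}
(See \cite[Theorem 7]{ACV17}.)
Suppose that $t > 1$, that $A$ has the RIP of order $tk$ with constant
$\delta < \sqrt{(t-1)/t}$, and that
\begin{equation}\label{eq:mu}
\mu < \frac{1-\rho}{\sqrt{g}\,(1+\rho)} .
\end{equation}
Then
\begin{equation}\label{eq:l1}
\nm{\xh-x}_1 \leq C \sigma_k + D \epsilon ,
\end{equation}
\begin{equation}\label{eq:lp}
\nm{\xh-x}_p \leq
\frac{(1+\rho) C \sigma_k + ((1+\rho) D + 2\tau) \epsilon}{k^{1-1/p}} ,
\quad \forall p \in (1,2] ,
\end{equation}
where
\[
C = \frac{2(1+\rho)}{\Delta} , \qquad D = \frac{4\tau}{\Delta} , \qquad
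\Delta = (1-\gamma) - (1+\gamma)\rho .
\]
Here one may take $\gamma = \mu\sqrt{g}$.
One may also take $\gamma = \mu\sqrt{g}/(1-\mu)$ whenever this makes
$\Delta > 0$.
\end{theorem}

The two values of $\gamma$ call for an explanation.
The statement in \cite{ACV17} uses the second value, without the proviso, but
the check there that \eqref{eq:mu} implies $\Delta > 0$ is valid only for the
first.
With the second value, $C$ and $D$ can be negative under \eqref{eq:mu}, in which
case \eqref{eq:l1} is false for $\epsilon > 0$; see Section \ref{sec:num}.
Theorem \ref{thm:ACV} therefore contains the printed bounds whenever their
constants are positive, and it covers the whole range \eqref{eq:mu}.

\subsection{Motivation and Contributions of the Paper}\label{ssec:mot}

Most of the difficulty in Theorem \ref{thm:ACV} lies in the
\textbf{$\ell_2$-robust null space property} \cite[Definition 4.21]{FR13}, which
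bounds $\nm{h_S}_2$ in terms of $\nm{h_{S^c}}_1$ and $\nm{Ah}_2$ for all
$h \in \R^n$ and $|S| \leq k$.
In \cite{ACV17} this property is quoted from Ranjan and Vidyasagar \cite{RV16},
who follow the method of \cite{CZ14}.
That method has four stages.
First, an induction shows that a vector with suitable $\ell_1$ and
$\ell_\infty$ bounds is a convex combination of sparse vectors obeying the same
bounds.
Second, $h_{S^c}$ is split at a threshold, and this polytope lemma is applied to
the small components.
Third, the RIP is inserted into a quadratic identity that is averaged over the
sparse pieces and tuned by the parameter $\nu$.
Fourth, the resulting quadratic inequality is solved.
Every earlier proof known to us that reaches the threshold $\sqrt{(t-1)/t}$
uses such a convex decomposition.
This includes the recent work of R.~Y.~Zhang \cite{Zhang26}, where the polytope
lemma is phrased in terms of expectations.

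The contributions of this paper are as follows.
\begin{itemize}
\item We replace the four stages by one minimization and one completed square.
The vector $h_{S^c}$ is never sorted, split or decomposed in this step.
\item We derive the error bounds from two evident properties of the SGL norm.
The number of groups does not enter.
\item We obtain Theorem \ref{thm:ACV} under a weaker hypothesis and with smaller
constants, without relying on any result from the compressed sensing literature.
\end{itemize}

Several ingredients have a history.
Our minimizer produces a dual certificate.
Cand\`es and Tao \cite{CT05} built such certificates from the RIP by an infinite
sequence of corrections, under a condition that is not sharp.
The idea of obtaining one by minimizing an objective whose penalty is linearized
on $S$ is in C.-H.~Zhang and T.~Zhang \cite[Section 4.1]{ZZ12}.
Bounding the support of a LASSO solution through its optimality conditions is
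also an established technique; see \cite{ZH08,FTZ20}, and \cite{McRae24} for
matrices.
The use of an unattained cap to certify unconstrained optimality is familiar
from low-rank optimization \cite{JBAS10}, and the LASSO with a sparsity cap is
studied as an estimator in \cite{Zhang26}.
The coefficient $\rho_0$ in \eqref{eq:new} below is known as well; see
\cite{SHB15,WZW21,Zhang26}.
What we believe to be new is the combination of these ideas through the
estimate \eqref{eq:key}, which reaches the sharp threshold with no loss.

\section{Main Theoretical Results}\label{sec:main}

The null space property is proved in Section \ref{ssec:rnsp}, and the error
bounds are deduced from it in Section \ref{ssec:robust}.
The quantities \eqref{eq:nu} and \eqref{eq:rhotau} play no part in either
argument.
They return only at the end, when our constants are compared with those of
Theorem \ref{thm:ACV}.

\subsection{The Robust Null Space Property}\label{ssec:rnsp}

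The plan is to find a vector $w$ in the range of $A^\top$ that equals
$h_S/\nm{h_S}_2$ on $S$ and is uniformly small elsewhere, and then to take its
inner product with $h$.

\begin{theorem}\label{thm:rnsp}
Let $k,l$ be positive integers, and suppose $A$ has the RIP of order $k+l$ with
constant $\delta < 1$.
Then, for all $h \in \R^n$ and all $S \subseteq [n]$ with $|S| \leq k$,
\begin{equation}\label{eq:rnsp}
\nm{h_S}_2 \leq \frac{\delta}{\sqrt{(1-\delta^2)\,l}} \, \nm{h_{S^c}}_1
+ \frac{\nm{Ah}_2}{\sqrt{1-\delta}} .
\end{equation}
\end{theorem}

\textbf{Proof:}
We may assume that $h_S \neq 0$.
Put $u = h_S/\nm{h_S}_2$, and fix any $\lambda > \delta/\sqrt{(1-\delta^2)\,l}$.
Among all vectors with at most $l$ nonzero components outside $S$, let $z$
minimize
\[
F(z) := \tfrac12 \nm{Az}_2^2 - \ip{u}{z} + \lambda \nm{z_{S^c}}_1 .
\]
A minimizer exists, because these vectors form a closed set on which
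$F(z) \geq \frac12 (1-\delta) \nm{z}_2^2 - \nm{z}_2$.
Write
\[
w = A^\top A z , \qquad J = \supp(z) \setminus S , \qquad T = S \cup J ,
\qquad r = \nm{z}_2 .
\]
The components of $z$ in $T$ can be varied without violating the constraint, so
the corresponding partial derivatives of $F$ vanish:
\begin{equation}\label{eq:opt}
w_S = u , \qquad w_i = -\lambda \sign(z_i) , \quad \forall i \in J .
\end{equation}
Since $|T| \leq k+l$, the RIP says that the symmetric matrix $A_T^\top A_T - I$
has its eigenvalues in $[-\delta,\delta]$.
As $z$ is supported in $T$, it follows that
\begin{equation}\label{eq:key}
\begin{split}
\delta^2 r^2 \geq \nm{(w-z)_T}_2^2
& = \nm{u - z_S}_2^2 + \sum_{i \in J} (\lambda + |z_i|)^2 \\
& \geq \nm{u-z}_2^2 + \lambda^2 |J| \geq (1-r)^2 + \lambda^2 |J| .
\end{split}
\end{equation}
Completing the square in $r$ gives
\[
\lambda^2 |J| \leq \delta^2 r^2 - (1-r)^2
= \frac{\delta^2 - [1 - (1-\delta^2) r]^2}{1-\delta^2} < \lambda^2 l .
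\]
Thus $|J| < l$, and so any one component $z_i$ with $i \notin T$ can be varied
as well.
The two one-sided derivatives $\lambda \pm w_i$ of $F$ must then be nonnegative.
Together with \eqref{eq:opt}, this shows that $|w_i| \leq \lambda$ for all
$i \notin S$.

Next, \eqref{eq:opt} and the RIP give
\[
\nm{Az}_2^2 = \ip{w}{z} \leq \ip{u}{z} \leq \nm{z}_2
\leq \frac{\nm{Az}_2}{\sqrt{1-\delta}} ,
\]
so that $\nm{Az}_2 \leq 1/\sqrt{1-\delta}$.
Therefore
\[
\nm{h_S}_2 = \ip{w}{h_S} = \ip{Az}{Ah} - \ip{w}{h_{S^c}}
\leq \frac{\nm{Ah}_2}{\sqrt{1-\delta}} + \lambda \nm{h_{S^c}}_1 .
\]
Letting $\lambda$ decrease to $\delta/\sqrt{(1-\delta^2)\,l}$ proves
\eqref{eq:rnsp}.
\halmos

\subsection{Robust Sparse Recovery by SGL and CLOT}\label{ssec:robust}

For $t > 1$ and $0 \leq \delta < 1$, define
\begin{equation}\label{eq:new}
\rho_0 := \frac{\delta}{\sqrt{(1-\delta^2)(t-1)}} , \qquad
\tau_0 := \sqrt{\frac{k}{1-\delta}} .
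\end{equation}
Note that $\rho_0 < 1$ exactly when $\delta < \sqrt{(t-1)/t}$.
In the next proof, the SGL norm is used only to obtain \eqref{eq:cone}.
The remaining steps are the standard ones of \cite[Section 4.3]{FR13}.

\begin{theorem}\label{thm:main}
Suppose that $t > 1$, that $A$ has the RIP of order $tk$ with constant
$\delta < \sqrt{(t-1)/t}$, and that $0 \leq \mu < 1-\rho_0$.
Then, for every partition of $[n]$, the estimate \eqref{eq:dec} satisfies
\begin{equation}\label{eq:main1}
\nm{\xh-x}_1 \leq \frac{2-\mu}{1-\mu-\rho_0}
\, [ (1+\rho_0) \sigma_k + 2 \tau_0 \epsilon ] ,
\end{equation}
\begin{equation}\label{eq:mainp}
\nm{\xh-x}_p \leq
\frac{(1+\rho_0) \nm{\xh-x}_1 + 2 \tau_0 \epsilon}{k^{1-1/p}} ,
\quad \forall p \in (1,2] .
\end{equation}
\end{theorem}

\textbf{Proof:}
Let $h = \xh - x$.
Both $x$ and $\xh$ satisfy the constraint in \eqref{eq:dec}, so
$\nm{Ah}_2 \leq 2\epsilon$ and $\sgl{\xh} \leq \sgl{x}$.
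Theorem \ref{thm:rnsp} with $l = \lceil tk \rceil - k \geq (t-1)k$ gives
\begin{equation}\label{eq:head}
\nm{h_S}_1 \leq \sqrt{k} \, \nm{h_S}_2
\leq \rho_0 \nm{h_{S^c}}_1 + 2\tau_0 \epsilon
\quad \mbox{whenever } |S| \leq k .
\end{equation}
Choose such an $S$ with $\nm{x_{S^c}}_1 = \sigma_k$.
Deleting components of a vector cannot increase the Euclidean norm of any group,
and $\sgl{\cdot} \leq \nm{\cdot}_1$.
These two facts and the triangle inequality yield
\[
\sgl{\xh_S} + (1-\mu) \nm{\xh_{S^c}}_1 \leq \sgl{\xh} \leq \sgl{x}
\leq \sgl{\xh_S} + \nm{x - \xh_S}_1 .
\]
Here $\nm{x - \xh_S}_1 = \nm{h_S}_1 + \sigma_k$ and
$\nm{\xh_{S^c}}_1 \geq \nm{h_{S^c}}_1 - \sigma_k$.
Hence
\begin{equation}\label{eq:cone}
(1-\mu) \nm{h_{S^c}}_1 \leq \nm{h_S}_1 + (2-\mu) \sigma_k .
\end{equation}
Inserting \eqref{eq:head} into \eqref{eq:cone} and into
$\nm{h}_1 = \nm{h_S}_1 + \nm{h_{S^c}}_1$ gives
\[
\nm{h_{S^c}}_1 \leq \frac{(2-\mu)\sigma_k + 2\tau_0\epsilon}{1-\mu-\rho_0} ,
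\qquad
\nm{h}_1 \leq (1+\rho_0) \nm{h_{S^c}}_1 + 2\tau_0\epsilon ,
\]
and these combine to \eqref{eq:main1}.

Now let $\Lambda$ index $k$ components of $h$ of largest magnitude.
Every other component has magnitude at most $\nm{h}_1/k$, so
$\nm{h_{\Lambda^c}}_p^p \leq (\nm{h}_1/k)^{p-1} \nm{h}_1$, that is,
$\nm{h_{\Lambda^c}}_p \leq k^{1/p-1} \nm{h}_1$.
By H\"older's inequality and \eqref{eq:head},
\[
\nm{h_\Lambda}_p \leq k^{1/p-1/2} \nm{h_\Lambda}_2
\leq k^{1/p-1} ( \rho_0 \nm{h}_1 + 2\tau_0\epsilon ) .
\]
The sum of the last two bounds is \eqref{eq:mainp}.
\halmos

\medskip
\textbf{Proof of Theorem \ref{thm:ACV}:}
A substitution, written out in the appendix, shows that $\rho_0 \leq \rho$ and
$\tau_0 \leq \tau$.
Condition \eqref{eq:mu} says exactly that $\Delta > 0$ for
$\gamma = \mu\sqrt{g}$.
Thus each permitted value of $\gamma$ satisfies $\gamma \geq \mu$ and
$\Delta > 0$, whence
\[
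1 - \mu - \rho_0 \geq (1-\gamma) - (1+\gamma)\rho = \Delta > 0 .
\]
So Theorem \ref{thm:main} applies.
Since $2-\mu \leq 2$, the bound \eqref{eq:main1} implies \eqref{eq:l1}.
Substituting \eqref{eq:l1} into \eqref{eq:mainp} gives \eqref{eq:lp}.
\halmos

\section{A Numerical Example}\label{sec:num}

In this section we evaluate the constants for the parameters of the recovery
experiment in \cite[Section 3.2]{ACV17}, namely $t = 1.5$, $\delta = 0.4$,
$g = 1$ and $\mu = 0.2$.
Here $\rho \approx 0.6551$ and $\rho_0 \approx 0.6172$.
Condition \eqref{eq:mu} holds, and yet $\gamma = \mu\sqrt{g}/(1-\mu) = 0.25$
gives $\Delta \approx -0.069$.
This shows that the proviso in Theorem \ref{thm:ACV} cannot be dropped.
Table \ref{table:1} compares the two valid bounds on $\nm{\xh-x}_1$.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Theorem \ref{thm:ACV}, $\gamma = \mu\sqrt{g}$ & Theorem \ref{thm:main} \\
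\hline
Upper limit on $\mu$ & $0.208$ & $0.383$ \\
Coefficient of $\sigma_k$ & $239$ & $15.9$ \\
Coefficient of $\sqrt{k}\,\epsilon$ & $634$ & $25.4$ \\
\hline
\end{tabular}
\end{center}
\caption{Rounded constants for CLOT.
With $g$ groups, the first limit on $\mu$ is divided by $\sqrt{g}$, while the
last column is unchanged.}
\label{table:1}
\end{table}

\section{Discussion and Concluding Remarks}

We have proved the recovery theorem of \cite{ACV17} starting from the definition
of the RIP.
The cap on the support makes the RIP applicable to the minimizer of $F$, and the
RIP in turn shows that the cap is not reached.
The auxiliary problem serves only as an existence argument and never has to be
solved numerically.

Setting $\mu = 0$ in Theorem \ref{thm:main} gives a proof that the condition of
Cai and Zhang suffices for $\ell_1$-norm minimization, without their polytope
lemma.
The coefficient of $\nm{Ah}_2$ in Theorem \ref{thm:rnsp} cannot be lowered, as
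one sees by taking $A = \sqrt{1-\delta}\, I$ and $h = h_S$.
For $t < 4/3$, the sharp threshold for $\ell_1$-norm minimization is $t/(4-t)$
\cite{ZL18}.
That refinement is not part of Theorem \ref{thm:ACV}, and we do not know whether
the present method can reach it.

\section*{Appendix: Comparison of the Constants}

We verify that $\rho_0 \leq \rho$ and $\tau_0 \leq \tau$.
Put $s = \sqrt{(t-1)/t}$ and $Q = 2s - \delta(1+s^2)$, which is positive because
$\delta < s < 1$.
Then
\[
t - 1 = \frac{s^2}{1-s^2} , \qquad \nu = \frac{s}{1+s} , \qquad
a^2 = \frac{Q}{2(1+s)^2} ,
\]
and \eqref{eq:rhotau} and \eqref{eq:new} become
\[
\rho^2 = \frac{\delta(1-s^2)}{Q} , \qquad
\rho_0^2 = \frac{\delta^2 (1-s^2)}{s^2(1-\delta^2)} , \qquad
\tau = \frac{2s\sqrt{k(1+\delta)}}{Q} .
\]
The identity $s^2(1-\delta^2) - \delta Q = (s-\delta)^2$ gives
$\rho_0 \leq \rho$.
Since $1+s^2 \geq 2s$, we have $Q \leq 2s(1-\delta)$, and therefore
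$\tau \geq \sqrt{k}/(1-\delta) \geq \tau_0$.
\halmos

\begin{thebibliography}{99}

\bibitem{ACV17}
M.~E. Ahsen, N.~Challapalli, and M.~Vidyasagar,
``Two new approaches to compressed sensing exhibiting both robust sparse
recovery and the grouping effect,'' arXiv:1410.8229.

\bibitem{CZ14}
T.~T. Cai and A.~Zhang,
``Sparse representation of a polytope and recovery of sparse signals and
low-rank matrices,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1306.1154.

\bibitem{RV16}
S.~Ranjan and M.~Vidyasagar,
``Tight performance bounds for compressed sensing with conventional and group
sparsity,'' arXiv:1606.05889.

\bibitem{SFHT13}
N.~Simon, J.~Friedman, T.~Hastie, and R.~Tibshirani,
``A sparse-group lasso,''
\emph{J. Comput. Graph. Statist.}, vol.~22, 2013.

\bibitem{FR13}
S.~Foucart and H.~Rauhut,
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem{Zhang26}
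R.~Y. Zhang,
``Sharp restricted isometry thresholds for global minima of rank-restricted
matrix LASSO,'' arXiv:2608.29018, 2026.

\bibitem{CT05}
E.~J. Cand\`es and T.~Tao,
``Decoding by linear programming,''
\emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{ZZ12}
C.-H. Zhang and T.~Zhang,
``A general framework of dual certificate analysis for structured sparse
recovery problems,'' arXiv:1201.3302.

\bibitem{ZH08}
C.-H. Zhang and J.~Huang,
``The sparsity and bias of the Lasso selection in high-dimensional linear
regression,'' \emph{Ann. Statist.}, vol.~36, 2008.

\bibitem{FTZ20}
S.~Foucart, E.~Tadmor, and M.~Zhong,
``On the sparsity of LASSO minimizers in sparse data recovery,''
arXiv:2004.04348.

\bibitem{McRae24}
A.~D. McRae,
``Low solution rank of the matrix LASSO under RIP with consequences for
rank-constrained algorithms,'' arXiv:2404.12828.

\bibitem{JBAS10}
M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre,
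``Low-rank optimization on the cone of positive semidefinite matrices,''
\emph{SIAM J. Optim.}, vol.~20, 2010.

\bibitem{SHB15}
Y.~Shen, B.~Han, and E.~Braverman,
``Stable recovery of analysis based approaches,''
\emph{Appl. Comput. Harmon. Anal.}, vol.~39, 2015.

\bibitem{WZW21}
W.~Wang, F.~Zhang, and J.~Wang,
``Low-rank matrix recovery via regularized nuclear norm minimization,''
\emph{Appl. Comput. Harmon. Anal.}, vol.~54, 2021.

\bibitem{ZL18}
R.~Zhang and S.~Li,
``A proof of conjecture on restricted isometry property constants
$\delta_{tk}$ $(0<t<4/3)$,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\end{thebibliography}

\end{document}
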